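# Cell-to-Cell Fluctuations Identify Every Stable Linear Gene Network without Perturbational Data, When Intrinsic Noise Scales with Mean Expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Li (2026) estimate a gene network from population-scale single-cell data by importing a causal ordering from perturbation experiments and removing a few pervasive confounders. We show that, under a kinetic model for the cells, the population data determine the network by themselves. We assume stationary linear kinetics shared across subjects, intrinsic noise that grows linearly with each gene's own mean, and remaining cell-level covariance that is uncorrelated with the subject means. Three cells per subject then identify every stable network, provided the subject means have a nonsingular covariance. Feedback is allowed, confounders may shift basal expression arbitrarily, and no parameter values are exceptional. For a fixed number of genes, unknown degradation rates and well-conditioned models, the minimax rate from $N$ subjects is $N^{-1/4}$. If degradation rates are known and degrees are bounded, linear programming attains the optimal rate $\sqrt{\log p/N}$ for $p$ genes. Path effects on a subject-level phenotype are identified under an additional sparse factor model.

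*Keywords: Causal discovery, Controllability Gramian, Lyapunov equation, Population-scale data, Unmeasured confounding.*

## 1 Introduction

Population-scale single-cell studies measure many cells from each of many people. A central aim is to learn which genes regulate which in those people, and along which paths a regulator reaches a phenotype. Park and Li (2026) approach this aim through a linear structural equation model for subject-level expression. Their analysis needs an acyclic network, a few pervasive confounders, and a set of ancestral relations learned by Perturb-seq in another biological system. The first limitation they list is that these relations must carry over to the target population.

In their framework, the cells of a subject serve to estimate its mean and its measurement error. Cells also fluctuate, however, and their fluctuations travel through the regulatory network. In birth–death kinetics, the noise generated at a gene is proportional to its mean expression. Compare two subjects whose means differ only at gene $k$. One of them has more noise entering the network at $k$, *whatever caused the difference in means*. Regressing within-subject covariance matrices on subject means therefore yields one matrix per gene, which records how noise spreads from that gene. Confounding among the means does not bias these matrices.

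We prove that these matrices always determine the network. The network may be dense, contain feedback loops or master regulators, and have paths that cancel exactly. Degradation rates and noise levels may be unknown.

Three lines of work are closest to ours. The first studies continuous Lyapunov models (Varando and Hansen, 2020). Dettling et al. (2023) prove global identifiability when the noise is known and the graph is known and has no two-cycles. Améndola et al. (2025) characterize equivalent acyclic graphs, and Garcez Vicente and Salehkaleybar (2026) give generic criteria for known graphs with two-cycles. Recke and Hansen (2026) use higher cumulants of non-Gaussian noise to identify almost every drift matrix on a connected graph, up to scale. They leave open whether their model has exceptional connected networks. Zweig et al. (2025) and Salehkaleybar (2026) obtain generic results from interventions. We use a population of unperturbed subjects, so our hypotheses and theirs are not nested. To our knowledge, ours is the first result for such snapshot data that covers all stable networks and gives uniform rates.

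The second line identifies static equation systems through heteroskedasticity (Rigobon, 2003; Rothenhäusler et al., 2015; Zou et al., 2026) or through a mean–variance relation (Park and Raskutti, 2015). We borrow the principle that changes in noise can replace experiments. In a static linear system, changing one noise variance changes the covariance by a rank-one matrix that displays the total effects. In a dynamic system the change can have full rank, so a different argument is needed. The third line uses expression noise to study regulation (Hilfinger et al., 2016; Gupta et al., 2022; Joly-Smith et al., 2025). The flux and covariance balance relations that we use are standard there.

We make three contributions.

1. We prove global identification from three cells per subject (Theorem 1).
2. For fixed $p$ and unknown degradation rates, we find the minimax rate $N^{-1/4}$ over well-conditioned models. The rate is $N^{-1/2}$ at each fixed model (Theorems 2 and 4).
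3. For well-conditioned models with known degradation rates and bounded degrees, we attain the optimal rate $\sqrt{\log p/N}$ in polynomial time. The bound on gene-to-gene total effects does not involve the number of paths (Theorems 3 and 4).

These results replace an assumption about another biological system by assumptions about the sampled cells. They do not apply if cell-to-cell variation is unrelated to the network.

Section 2 gives the model, and Section 3 shows what subject means leave undetermined. Sections 4 and 5 treat identification and estimation. Section 6 discusses limitations. The Supplementary Materials contain the proofs.

### 1.1 Notation and preliminaries

Let $p\ge2$, and let $e_1,\dots,e_p$ be the standard basis. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The norm $\|M\|_{\rm rc}$ is the largest $\ell_1$ norm of a row or column of $M$. It is submultiplicative and dominates $\|M\|$. We put $[M,M']=MM'-M'M$. A matrix is *stable* if all its eigenvalues have positive real part. Connectedness of a graph ignores edge directions.

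## 2 Problem formulation

### 2.1 Data structure and multiscale model

Let $B_{jk}$ be the direct effect of gene $j$ on gene $k$, with $B_{kk}=0$. Let $\gamma_k>0$ be the degradation rate of gene $k$, and set

$$\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p),\qquad A=\Gamma(I-B^\top).$$

A cell of subject $i$ evolves according to

$$dz_t=(\Gamma a_i-Az_t)\,dt+d\mathcal M_t .$$

Here $a_i\in\mathbb R^p$ is the subject's basal input. The process $\mathcal M$ is a martingale with expected quadratic variation $\operatorname{diag}(c_i)\,dt$, and it may have jumps. The stationary mean $m_i$ and covariance $W_i$ satisfy

$$m_i=B^\top m_i+a_i,\qquad AW_i+W_iA^\top=\operatorname{diag}(c_i).\tag{1}$$

The first equation is the structural model of Park and Li, with covariates, confounders and structural errors collected in $a_i$. We observe vectors $x_{i1},\dots,x_{in_i}\in\mathbb R^p$ for subjects $i=1,\dots,N$. Only the following moment conditions are used.

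**Assumption 1 (Shared kinetics).** Subjects are independent and identically distributed, and $A$ is stable. Given the latent state of subject $i$, its cells are independent and identically distributed with mean $m_i$ and covariance $W_i+\Omega_i$. Here (1) holds, $c_i\ge0$ and $\Omega_i\succeq0$. The observations have finite third moments.

The matrix $\Omega_i$ collects cell-level covariates, latent cell states and technical error. It is unknown and may have any rank. Subject averages of these terms are counted in $m_i$.

**Assumption 2 (Noise scales with the mean).**

1. $c_{ik}=\varphi_km_{ik}+c^0_{ik}$ for unknown constants $\varphi_k>0$.
2. The entries of $c_i^0$ and $\Omega_i$ are uncorrelated with $m_i$.
3. $S=\operatorname{Cov}(m_i)$ is nonsingular.

The joint law of $a_i$ is otherwise free. There may be any number of confounders acting nonlinearly on $a_i$, and the phenotype itself may act on $a_i$.

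Part 1 holds exactly for linear birth–death networks. Suppose $B\ge0$ and $a_i\ge0$. Let each molecule of gene $k$ decay at rate $\gamma_k$, and let bursts arrive at rate $\gamma_k(a_{ik}+\sum_jB_{jk}z_j)/\mu_{k1}$, where the burst size has first two moments $\mu_{k1}$ and $\mu_{k2}$. Mean production equals mean decay at stationarity, so

$$c_{ik}=\gamma_k(1+\mu_{k2}/\mu_{k1})\,m_{ik}.$$

For signed $B$ and positive means, an Ornstein–Uhlenbeck process with these intensities satisfies part 1. The condition on $\Omega_i$ in part 2 holds in the simulation design of Park and Li.

### 2.2 Causal estimands

Our primary target is $B$. The matrix $(I-B)^{-1}$ gives the total response of each gene to a shift in the basal input of another. For a phenotype with direct-effect vector $\beta$, we follow Park and Li and write

$$\mathrm{PCE}_{(j_1,\dots,j_l,y)}=B_{j_1j_2}\cdots B_{j_{l-1}j_l}\,\beta_{j_l},\qquad \mathrm{TCE}=(I-B)^{-1}\beta .$$

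For acyclic networks these are their path-specific and total causal effects. With feedback, TCE is the response to a shift in basal input.

## 3 Confounding that subject means cannot resolve

The law of $m_i$ alone says nothing about $B$, since any candidate $B'$ fits it with inputs $(I-B'^\top)m_i$.

Even a correct ordering and a single pervasive confounder can leave the network undetermined. Let $u,\varepsilon_1,\dots,\varepsilon_p$ be independent and identically distributed, and let gene $j$ have subject mean $m_j=u+\varepsilon_j$. This network has no edges. With $u'=\varepsilon_1$ and $\varepsilon_1'=u$, the same variables satisfy

$$m_1=u'+\varepsilon_1',\qquad m_j=m_1-u'+\varepsilon_j\quad(j\ge2).$$

Now gene 1 regulates every other gene. For large $p$, Park and Li exclude the second description through their bound on $\|(I-B)^{-1}\|$.

Cell-level data need not help if the noise does not depend on the means. Suppose the cells are Gaussian with the same covariance $\Sigma\succ0$ in all subjects. Then every stable $A$ satisfies Assumption 1, with a small constant $c_i$ and $\Omega_i=\Sigma-W_i$. So the requirement $\varphi_k>0$ cannot simply be dropped.

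## 4 Identification from cell-to-cell fluctuations

### 4.1 Regressing covariances on means

Define

$$G_k=\int_0^\infty e^{-tA}e_ke_k^\top e^{-tA^\top}dt,\qquad\text{so that}\qquad AG_k+G_kA^\top=e_ke_k^\top .\tag{2}$$

This is the controllability Gramian of gene $k$, that is, the covariance produced by unit noise entering at $k$. Put $T_k=\varphi_kG_k$ and

$$Y_i=\tfrac12(x_{i2}-x_{i3})(x_{i2}-x_{i3})^\top .$$

**Proposition 1 (Observable Gramians).** *Under Assumptions 1 and 2,*

$$\operatorname{Cov}(x_{i1},x_{i2})=S,\qquad \operatorname{Cov}(e_j^\top x_{i1},Y_i)=\sum_kS_{jk}T_k\quad\text{for every }j.\tag{3}$$

*Hence the joint law of three cells determines $T_1,\dots,T_p$.*

These matrices already contain the ancestral information. For $j\ne k$,

$$(T_j)_{kk}=\varphi_j\int_0^\infty(e^{-tA})_{kj}^2\,dt.\tag{4}$$

This is positive if $j$ is a parent of $k$, and zero if $j$ is not an ancestor of $k$. For an acyclic network, the sets $\{j\ne k:(T_j)_{kk}>0\}$ therefore satisfy the transportability condition of Park and Li automatically. The main theorem recovers the edges and their weights as well.

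### 4.2 Global identification

**Theorem 1 (Every stable network is identified).** *Under Assumptions 1 and 2, the solutions $(A',\varphi')\in\mathbb R^{p\times p}\times\mathbb R^p$ of the linear system*

$$A'T_k+T_kA'^\top=\varphi_k'e_ke_k^\top,\qquad k=1,\dots,p,\tag{5}$$

*are exactly the pairs $(RA,R\varphi)$, where $R$ is diagonal and constant on each connected component of the network.*

*Consequently, two models that satisfy these assumptions and give the same law to three cells of a subject have the same matrix $B$. They also have the same ratios $\gamma_j/\gamma_k$ within each component.*

Only the unit of time in each component is left undetermined, and it does not affect the estimands.

The proof has two steps. First, a trace identity shows that the ratios $\varphi_k'/\varphi_k$ form a harmonic function on a weighted graph, which forces them to be constant on components. The remaining ambiguity is an infinitesimal rotation that preserves all the Gramians. Second, after a change of coordinates, the nonzero eigenvalues of each Gramian are always simple. This rules out the rotation without any genericity condition.

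Poisson sampling noise has a variance that depends on the mean. It adds a known multiple of $e_ke_k^\top$ to $T_k$, which can be subtracted. If the multiple is unknown, we have a generic result.

**Proposition 2 (Unknown mean-dependent technical error).** *In Assumptions 1 and 2, add $\operatorname{diag}(\psi_1m_{i1},\dots,\psi_pm_{ip})$ to the cell covariance, with $\psi$ unknown. Fix any directed graph. For Lebesgue almost every $(\gamma,B)$ supported on it with $A$ stable, three cells identify $B$ among all models of this enlarged class, on all graphs.*

### 4.3 Effects on a phenotype

A phenotype may be the subject mean of a cell-level readout that obeys the same model. It is then one more node, and Theorem 1 applies directly.

A phenotype recorded only per subject needs a further restriction, because its error term could absorb any linear function of $m_i$. We use the outcome model of Park and Li, without measured covariates or intercepts:

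$$a_i=\Lambda u_i+\varepsilon_i,\qquad y_i=\beta^\top m_i+\beta_u^\top u_i+\varepsilon_{yi}.\tag{6}$$

Here $u_i\in\mathbb R^r$, $\varepsilon_i$ and $\varepsilon_{yi}$ belong to the subject's latent state, have finite variances and are mutually uncorrelated. Also $\operatorname{Cov}(u_i)=I$, the matrix $D=\operatorname{Cov}(\varepsilon_i)$ is diagonal and positive definite, and $\beta$ has at most $s$ nonzero entries.

**Corollary 1 (Path analysis without an external ordering).** *Suppose that Assumptions 1 and 2 and model (6) hold, with $r$ and $s$ given. Suppose also that:*

1. *after deleting any row of $\Lambda$, two disjoint sets of rows of rank $r$ remain;*
2. *the column space of $(I-B)D^{-1}\Lambda$ contains no nonzero $2s$-sparse vector.*

*Then three cells and the phenotype identify $\beta$, every PCE and every TCE. Both conditions hold for almost every $\Lambda$ when $p\ge\max(2r+1,\,2s+r)$.*

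Once $B$ is known, this is the null-treatment argument of Miao et al. (2023).

## 5 Estimation and optimal rates

### 5.1 Moment estimates

We use three cells per subject. For $L\ge1$, let $\mathcal P(p,L)$ be the class of models that satisfy Assumptions 1 and 2 and, for all $k$ and $t\ge0$,

$$\|A\|_{\rm rc}\le L,\qquad \|e^{-tA}\|\le Le^{-t/L},\qquad \gamma_k\ge1/L,\tag{7}$$

$$1/L\le\varphi_k\le L,\qquad\|S^{-1}\|_{\rm rc}\le L,\qquad\|e_k^\top x_{i1}\|_{\psi_1}\le L .$$

The last norm is the sub-exponential norm. We call these models well-conditioned. Every model with sub-exponential observations belongs to such a class for some $L$. The class imposes no lower bound on edge weights or partial correlations. We treat $L$ as known.

Let $\hat S$ be the sample cross-covariance of $x_{i1}$ and $x_{i2}$. Let $\hat v^{ab}$ be the sample covariance of $x_{i1}$ with $(Y_i)_{ab}$. Following (3), set

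$$\hat t^{ab}\in\operatorname*{arg\,min}_{\|t\|_1\le L^4}\|\hat St-\hat v^{ab}\|_{\max},\qquad(\hat T_k)_{ab}=\hat t^{ab}_k ,$$

and define the residual

$$\mathcal R(A',\varphi')=\max_k\big\|A'\hat T_k+\hat T_kA'^\top-\varphi'_ke_ke_k^\top\big\|_{\max}.$$

An estimate $\hat A$ gives $\hat B_{jk}=-\hat A_{kj}/\hat A_{kk}$ for $j\ne k$, and $\hat B_{kk}=0$. For $\alpha\in(0,1/2]$, put

$$\ell=\log(p/\alpha),\qquad\delta_N=\sqrt{\ell/N}.$$

### 5.2 Unknown degradation rates

Let $(\hat A,\hat\varphi)$ minimize $\mathcal R$ subject to $\|A'\|_{\rm rc}\le L$, $A'_{kk}\ge1/L$ and $0\le\varphi'_k\le L$. This is a linear program.

**Theorem 2 (Uniform and pointwise rates).** *Let the model belong to $\mathcal P(p,L)$.*

1. *If $\ell^7\le N$, then $\|\hat B-B\|_{\max}\le C\delta_N^{1/2}$ with probability at least $1-\alpha$. The constant depends only on $p$ and $L$.*
2. *At each fixed model, $\hat B-B=O_P(N^{-1/2})$.*
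3. *Let $\tilde B$ be obtained instead by least squares in the estimated system (5), subject to $\operatorname{tr}A'=p$. At each fixed model with a connected network, $\sqrt N(\tilde B-B)$ has a centered normal limit whose covariance can be estimated consistently.*

Part 3 gives Wald intervals for smooth functions of $B$ with positive asymptotic variance, such as effects along paths between genes.

### 5.3 Known degradation rates and high dimensions

Transcript half-lives can be measured without perturbing any gene, and Zweig et al. (2025) also treat them as known. Only their ratios matter here. Suppose that $\Gamma$ is known and that every gene has at most $d$ parents and at most $d$ children.

**Algorithm 1.** Start from $\hat A=\Gamma$ and $h=L$. While $h>C_0\delta_N$, repeat the following steps.

1. Minimize $\mathcal R(A',\varphi')$ subject to $A'_{kk}=\gamma_k$ for all $k$ and $\|A'-\hat A\|_{\rm rc}\le h$.
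2. Set to zero the off-diagonal entries of $A'$ whose magnitude is at most $h/(4d)$. Call the result $\hat A$.
3. Replace $h$ by $h/2$.

The algorithm solves $O(\log(LN))$ linear programs of size polynomial in $p$.

**Theorem 3 (High-dimensional estimation).** *For every $L$ and $d\ge1$ there are constants $C_0$ and $C$, independent of $p$, with the following property. Let the model belong to $\mathcal P(p,L)$, with known $\Gamma$ and with in-degrees and out-degrees at most $d$. If $\ell^7\le N$, then with probability at least $1-\alpha$, Algorithm 1 selects no false edge and*

$$\|\hat B-B\|_{\rm rc}\le C\delta_N .$$

*On the same event, if $N\ge C\ell$,*

$$\|(I-\hat B)^{-1}-(I-B)^{-1}\|\le C\delta_N .$$

For bounded degrees, the first bound has the order that Park and Li obtain with a correct external ordering. The second needs neither a bound on the number of paths nor an irrepresentability condition.

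### 5.4 Lower bounds

**Theorem 4 (Both rates are optimal).** *There are absolute constants $L_0,c>0$ such that the following holds for $L\ge L_0$ and every estimator $\hat B$ based on $n$ cells from each of $N$ subjects.*

1. *For some model in $\mathcal P(p,L)$, $\|\hat B-B\|_{\max}\ge c(nN)^{-1/4}$ with probability at least $c$.*
2. *Let $p\ge3$ and $\log p\le nN$. For some model in $\mathcal P(p,L)$ with $\Gamma=I$ and at most one edge, $\|\hat B-B\|_{\max}\ge c\sqrt{\log p/(nN)}$ with probability at least $c$.*

For bounded $n$, these bounds match Theorems 2 and 3. The slower rate has a simple source. To first order, a weak edge from a slowly degrading regulator looks like a stronger edge from a quickly degrading one. Only terms quadratic in the edge weight separate the two.

## 6 Discussion

When cells fluctuate through the network that also governs subject means, differences between subjects act as experiments on the noise. Under Assumptions 1 and 2, they determine the whole network. The assumptions also have testable consequences, since $p^2(p+1)/2$ regression coefficients must be explained by fewer than $p^2+p$ parameters.

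The results have several limits. The kinetics must be linear, stationary and shared across subjects. An unmeasured regulator whose cell-level variance is correlated with the measured means violates Assumption 2, and so can a varying mixture of cell types. The constant in Theorem 2 may grow quickly with $p$, and we do not track how the constants in Theorem 3 grow with $d$. For a phenotype recorded only per subject, we prove identification but give no high-dimensional rate. Finally, the estimators use third moments, and we have not studied their performance at current cohort sizes.

## Supplementary Materials

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$. Every stable $A$ with positive diagonal satisfies (7) for some $L$.

### S1 Two lemmas on Gramians

Put $X=\sum_kG_k$, so that $AX+XA^\top=I$. Under (7),

$$\frac1{2L}I\preceq X\preceq\frac{L^3}2I,\qquad\|G_k\|_F\le\operatorname{tr}G_k\le\frac{L^3}2 .\tag{8}$$

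The upper bounds follow from (2). For the lower bound, a unit eigenvector $v$ of $X$ with eigenvalue $\lambda$ satisfies $1=2\lambda v^\top Av\le2\lambda L$.

Write $H_k=X^{-1/2}G_kX^{-1/2}$. The first lemma is in the spirit of eigenvalue decay bounds for Lyapunov solutions (Baker et al., 2015).

**Lemma S1.** *Under (7), every skew-symmetric matrix $Z$ satisfies*

$$\|ZH_k\|_F\le C\|ZH_k-H_kZ\|_F .$$

*Proof.* Let $\tilde A=X^{-1/2}AX^{1/2}$ and $b=X^{-1/2}e_k$. Then

$$\tilde AH_k+H_k\tilde A^\top=bb^\top,\qquad\tilde A+\tilde A^\top=X^{-1}.$$

Take two orthonormal eigenvectors of $H_k$, with eigenvalues $\lambda\ge\mu\ge0$. Their span contains a unit vector $w$ orthogonal to $b$. For this vector,

$$0=2w^\top\tilde AH_kw=\lambda\,w^\top X^{-1}w+2w^\top\tilde A(H_k-\lambda I)w\ge\frac{\lambda}{\|X\|}-2\|\tilde A\|(\lambda-\mu).$$

Thus $\lambda-\mu\ge c\lambda$.

In an orthonormal eigenbasis of $H_k$, the matrices $ZH_k$ and $ZH_k-H_kZ$ have entries $\lambda_lZ_{jl}$ and $(\lambda_l-\lambda_j)Z_{jl}$. We have $Z_{jj}=0$, and $|\lambda_l-\lambda_j|\ge c\lambda_l$ for $j\ne l$. The claim follows. ∎

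For any matrix $\Delta$ and vector $\rho$, define

$$E_k=\Delta G_k+G_k\Delta^\top-\rho_ke_ke_k^\top,\qquad\delta=\max_k\|E_k\|_{\max}.\tag{9}$$

With $R=\operatorname{diag}(\rho)$ and $E=\sum_kE_k$, summing over $k$ gives

$$\Delta X+X\Delta^\top=R+E.\tag{10}$$

Also put

$$r_k=\|E_k\|_F+\|EX^{-1}G_k\|_F,\qquad q_k=\|(R-\rho_kI)X^{-1}G_k\|_F .$$

**Lemma S2.** *Under (7), the following hold.*

1. $\|(\Delta-\rho_kA)G_k\|_F\le C(r_k+q_k)$.
2. *If $\rho_k=\|\rho\|_{\max}$, then $q_k^2\le C\rho_kr_k$.*
3. *Every $p\times p$ matrix $F$ satisfies $\|Fe_k\|^2\le2L\|F\|\,\|FG_k\|$.*

*Proof.* Write $H=H_k$ and $K=X^{-1/2}(\Delta-\rho_kA)X^{1/2}$. By (2), (9) and (10),

$$KH+HK^\top=X^{-1/2}E_kX^{-1/2},\qquad K+K^\top=X^{-1/2}(R-\rho_kI+E)X^{-1/2}.\tag{11}$$

*Part 1.* Split $K=P+Z$ into its symmetric and skew parts. The second identity in (11) gives $\|PH\|_F\le C(r_k+q_k)$. The first gives

$$ZH-HZ=X^{-1/2}E_kX^{-1/2}-PH-HP .$$

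By Lemma S1, $\|ZH\|_F\le C(r_k+q_k)$. The same bound therefore holds for $KH=X^{-1/2}(\Delta-\rho_kA)G_kX^{-1/2}$.

*Part 2.* We have $\operatorname{tr}\{H(KH+HK^\top)\}=\operatorname{tr}\{H(K+K^\top)H\}$. With $Q=X^{-1}G_kX^{-1/2}$, (11) turns this into

$$\operatorname{tr}\{Q^\top(\rho_kI-R)Q\}=\operatorname{tr}(Q^\top EQ)-\operatorname{tr}(HX^{-1/2}E_kX^{-1/2})\le Cr_k .$$

Since $0\preceq\rho_kI-R\preceq2\rho_kI$, it follows that $\|(\rho_kI-R)Q\|_F^2\le C\rho_kr_k$. Now use (8).

*Part 3.* By (2), $Fe_k(Fe_k)^\top=FA(FG_k)^\top+FG_k(FA)^\top$. Take spectral norms. ∎

### S2 Stability in fixed dimension

**Proposition S1.** *Under (7), every pair $(\Delta,\rho)$ satisfies*

$$\|\Delta-RA\|+\|[R,A]\|\le C\eta,\qquad\eta=\delta+(\delta\|\rho\|_{\max})^{1/2},$$

*where $C$ depends only on $p$ and $L$.*

*Proof.* Constants in this proof may depend on $p$. Define

$$f_{jk}(t)=(X^{-1}e^{-tA})_{jk},\qquad\omega_{jk}=(X^{-1}G_kX^{-1})_{jj}=\int_0^\infty f_{jk}(t)^2dt .$$

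*Step 1: $\rho$ is nearly harmonic.* By cyclicity of the trace,

$$\operatorname{tr}\{X^{-1}(\Delta G_k+G_k\Delta^\top)\}=\operatorname{tr}\{X^{-1}G_kX^{-1}(\Delta X+X\Delta^\top)\}.$$

Substituting (9) and (10) gives

$$\Big|\rho_k(X^{-1})_{kk}-\sum_j\omega_{jk}\rho_j\Big|\le C\delta.$$

The special case $\Delta=A$, $\rho=(1,\dots,1)$ has $\delta=0$, and shows that $\sum_j\omega_{jk}=(X^{-1})_{kk}$. The definition of $X$ gives $\sum_k\omega_{jk}=(X^{-1})_{jj}$. Hence, for general $(\Delta,\rho)$,

$$\sum_{j,k}\omega_{jk}(\rho_j-\rho_k)^2=2\sum_k\rho_k\Big\{\rho_k(X^{-1})_{kk}-\sum_j\omega_{jk}\rho_j\Big\}\le C\eta^2 .\tag{12}$$

*Step 2: $R$ nearly commutes with $A$.* By the Cayley–Hamilton theorem, each $f_{jk}$ solves a monic linear differential equation of order $p$, with constant coefficients bounded in terms of $p$ and $L$. Every solution $f$ of such an equation satisfies

$$f(0)^2+f'(0)^2\le C\int_0^1f(t)^2dt .$$

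Indeed, the integral is a positive continuous function of the coefficients and the unit initial vector, and these range over a compact set.

The entries of $[R,X^{-1}]$ are $(\rho_j-\rho_k)f_{jk}(0)$, and those of $[R,X^{-1}A]$ are $-(\rho_j-\rho_k)f_{jk}'(0)$. By (12), both matrices have norm at most $C\eta$. The identity

$$X^{-1}[R,A]=[R,X^{-1}A]-[R,X^{-1}]A$$

then gives $\|[R,A]\|\le C\eta$.

*Step 3: $\Delta$ is close to $AR$.* We have $r_k\le C\delta$. By (12),

$$q_k^2\le\|G_k\|\sum_j\omega_{jk}(\rho_j-\rho_k)^2\le C\eta^2 .$$

Moreover,

$$X^{-1}(R-\rho_kI)G_k=(R-\rho_kI)X^{-1}G_k-[R,X^{-1}]G_k,$$

so $\|(R-\rho_kI)G_k\|\le C\eta$. Put $F=\Delta-AR$. By Lemma S2(1),

$$\|FG_k\|=\|(\Delta-\rho_kA)G_k-A(R-\rho_kI)G_k\|\le C\eta .$$

Lemma S2(3) now gives $\|F\|^2\le\sum_k\|Fe_k\|^2\le C\eta\|F\|$. Thus $\|F\|\le C\eta$, and Step 2 completes the proof. ∎

### S3 Proofs for Section 4

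**Proof of Proposition 1.** Conditional independence of the cells gives $\operatorname{Cov}(x_{i1},x_{i2})=S$ and

$$\operatorname{Cov}(e_j^\top x_{i1},Y_i)=\operatorname{Cov}(m_{ij},W_i+\Omega_i).$$

These covariances exist because third moments are finite. Since $A$ is stable, the Lyapunov equation in (1) has the unique solution $W_i=\sum_kc_{ik}G_k$. Assumption 2 gives $\operatorname{Cov}(m_{ij},c_{ik})=S_{jk}\varphi_k$ and $\operatorname{Cov}(m_{ij},\Omega_i)=0$. This proves (3), which determines the $T_k$ because $S$ is invertible. ∎

**Proof of Theorem 1.** Let $(A',\varphi')$ solve (5). Put $\Delta=A'$ and $\rho_k=\varphi'_k/\varphi_k$. Then $\delta=0$, so Proposition S1 gives $A'=RA=AR$. A diagonal matrix commutes with $A$ exactly when it is constant on each connected component.

Conversely, suppose $RA=AR$. Then $RG_k=\rho_kG_k$ by (2), so $(RA,R\varphi)$ solves (5).

A second model with the same law has the same $T_k$, by Proposition 1. Its parameters therefore solve (5). Its drift matrix is $RA=(R\Gamma)(I-B^\top)$, so its rates are $R\Gamma$ and its network is $B$. ∎

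**Proof of Proposition 2.** The regression (3) now returns $T_j+\psi_je_je_j^\top$. Thus $T_je_k$ is still identified for $j\ne k$. Fix $k$, and let $J$ be the set of its ancestors in the given graph, excluding $k$.

If $j\notin J\cup\{k\}$, then $(T_j)_{kk}=0$. By (4), any competing model has $(e^{-tA'})_{kj}=0$ for all $t$. Differentiating at zero gives $B'_{jk}=0$.

The $(k,k)$ entry of the Lyapunov equation for $T_j$ now shows that the $k$th columns of both $B$ and $B'$ solve

$$\sum_{l\in J}(T_j)_{lk}\,b_l=(T_j)_{kk},\qquad j\in J .$$

It suffices to show that $\det\{(G_j)_{lk}\}_{j,l\in J}$ is almost everywhere nonzero. This determinant is rational in $(\gamma,B)$, so one nonzero value is enough.

Take $\Gamma=I$. Keep only the edges of a spanning tree of $J\cup\{k\}$ directed toward $k$, and give them weight one. Then $(G_j)_{lk}=\int_0^\infty(e^{-tA})_{lj}(e^{-tA})_{kj}\,dt$ vanishes unless $l=j$ or $l$ is a descendant of $j$ in the tree. It is positive when $l=j$. The matrix is therefore triangular in a topological order, with positive diagonal. ∎

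**Proof of Corollary 1.** Theorem 1 identifies $B$, and hence

$$\Sigma_a=(I-B^\top)S(I-B)=\Lambda\Lambda^\top+D .$$

Anderson and Rubin (1956, Theorem 5.1) show that, under condition 1, $\Sigma_a$ determines $\Lambda\Lambda^\top$ and $D$ among all $r$-factor decompositions. So the space $\mathcal V$ in condition 2 is identified. By (6),

$$S^{-1}\operatorname{Cov}(x_{i1},y_i)=\beta+(I-B)\Sigma_a^{-1}\Lambda\beta_u .$$

The last term lies in $\mathcal V$, because $\Sigma_a^{-1}\Lambda=D^{-1}\Lambda(I+\Lambda^\top D^{-1}\Lambda)^{-1}$. Two $s$-sparse candidates for $\beta$ thus differ by a $2s$-sparse element of $\mathcal V$, which must be zero.

For almost every $\Lambda$, all $r\times r$ minors of $\Lambda$ and of $(I-B)D^{-1}\Lambda$ are nonzero. This implies condition 1 when $p\ge2r+1$, and condition 2 when $p\ge2s+r$. ∎

### S4 Stability independent of dimension

**Proposition S2.** *For every $\epsilon>0$ there is $\delta_0>0$, depending only on $\epsilon$ and $L$, with the following property. If (7) holds, $\Delta$ has zero diagonal, $\|\Delta\|_{\rm rc}\le1$ and $\delta\le\delta_0$ in (9), then $\|\Delta\|_{\max}\le\epsilon$.*

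*Proof.* We write $o(1)$ for a quantity bounded by a function of $(\delta,L)$ that tends to zero with $\delta$. Assume $\delta\le1$. The $(k,k)$ entry of (9) gives $|\rho_k|\le C$, and then (10) gives $\|E\|\le C$. We first show that $\max_kr_k=o(1)$.

*Step 1: truncation in time.* For $\tau\ge1$, let $G_k^\circ$ be the integral in (2) restricted to $[0,\tau]$. Define $X^\circ$, $E_k^\circ$ and $E^\circ$ by using $G_k^\circ$ in place of $G_k$. Put $\theta_\tau=e^{-2\tau/L}$. By (7),

$$\|G_k-G_k^\circ\|_F+\|X-X^\circ\|+\|E_k-E_k^\circ\|_F+\|E-E^\circ\|\le C\theta_\tau .$$

The Cauchy–Schwarz inequality in $k$ also gives, for all $a,b$,

$$\sum_k|(E_k-E_k^\circ)_{ab}|\le2\int_\tau^\infty\|\Delta e^{-tA}\|\,\|e^{-tA}\|\,dt\le C\theta_\tau .$$

Let $U=(I+|\Delta|)e^{\tau|A|}$, where absolute values are entrywise. Then $\|U\|_{\rm rc}\le2e^{\tau L}$. For $t\le\tau$, the matrix $U$ dominates $I$, $|e^{-tA}|$ and $|\Delta e^{-tA}|$ entrywise. Therefore

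$$|(G_k^\circ)_{ab}|+|(E_k^\circ)_{ab}|\le C\tau\,U_{ak}U_{bk}.\tag{13}$$

In particular, $\|X^\circ\|_{\rm rc}$, $\|E^\circ\|_{\rm rc}$ and $\sum_{a,b}|(G_k^\circ)_{ab}|$ are at most $C_\tau$, a constant depending only on $\tau$ and $L$.

*Step 2: the residuals are small.* For real numbers $v,w$,

$$|v|\le\zeta\quad\text{implies}\quad|v|\le\min(\zeta,|w|)+|v-w|\le(\zeta|w|)^{1/2}+|v-w|.\tag{14}$$

Together with (13), this gives

$$|(E_k)_{ab}|\le(C\tau\delta\,U_{ak}U_{bk})^{1/2}+|(E_k-E_k^\circ)_{ab}| .$$

Take the $\ell_2$ norm over $(a,b)$, and separately the sum over $k$. We obtain

$$\|E_k\|_F+\|E\|_{\max}\le C_\tau\sqrt\delta+C\theta_\tau .$$

Since $\tau$ is arbitrary, both terms on the left are $o(1)$. Applying (14) to the columns of $E$ and $E^\circ$ gives

$$\max_j\|Ee_j\|\le(C_\tau\|E\|_{\max})^{1/2}+C\theta_\tau ,$$

so this quantity is also $o(1)$.

Fix $\zeta>0$. By (8), some polynomial $\pi$ depending only on $(\zeta,L)$ satisfies $\|\pi(X)-X^{-1}\|\le\zeta$. For a sufficiently large $\tau=\tau(\zeta,L)$, the matrix $Q=\pi(X^\circ)G_k^\circ$ then satisfies

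$$\|Q-X^{-1}G_k\|_F\le C\zeta,\qquad\sum_{a,b}|Q_{ab}|\le C_\zeta ,$$

where $C_\zeta$ depends only on $(\zeta,L)$. Hence

$$\|EX^{-1}G_k\|_F\le C_\zeta\max_j\|Ee_j\|+C\zeta .$$

Since $\zeta$ is arbitrary, $\max_kr_k=o(1)$.

*Step 3: a maximum principle.* Choose $k$ to maximize $|\rho_k|$. After replacing $(\Delta,\rho)$ by its negative if necessary, $\rho_k=\|\rho\|_{\max}$. Lemma S2(2) gives $q_k=o(1)$. Parts 1 and 3 of that lemma then give

$$\|(\Delta-\rho_kA)e_k\|=o(1).$$

The $k$th coordinate of this vector is $-\rho_k\gamma_k$, because $\Delta_{kk}=0$. Thus $\|\rho\|_{\max}=o(1)$.

It follows that $q_j=o(1)$ for every $j$. Parts 1 and 3 now give $\|(\Delta-\rho_jA)e_j\|=o(1)$, and therefore $\|\Delta e_j\|=o(1)$, for every $j$. ∎

### S5 Proofs of the upper bounds

**Lemma S3.** *On $\mathcal P(p,L)$, if $\ell^7\le N$, then $\max_k\|\hat T_k-T_k\|_{\max}\le C\delta_N$ with probability at least $1-\alpha$.*

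*Proof.* Each entry of $\hat S$ and $\hat v^{ab}$ is a fixed polynomial in sample means of monomials of degree at most three. There are $O(p^3)$ such monomials, and their second moments are bounded.

With probability at least $1-\alpha/2$, all $3Np$ observed coordinates have magnitude at most $M=C(\ell+\log N)$. Truncating the coordinates at $M$ changes the mean of a monomial by $O(1/N)$. Bernstein's inequality and a union bound then show that, with probability at least $1-\alpha$, all entries of $\hat S$ and $\hat v^{ab}$ have error at most

$$C\big(\sqrt{\ell/N}+M^3\ell/N\big)\le C\delta_N .$$

The last inequality uses $M^6\ell\le CN$.

The true vector $t^{ab}=((T_k)_{ab})_{k\le p}$ is feasible, because

$$\|t^{ab}\|_1\le L\int_0^\infty\|e^{-tA}\|^2dt\le L^4/2 .$$

By (3), its objective value is at most $C\delta_N$. It follows that $\|S(\hat t^{ab}-t^{ab})\|_{\max}\le C\delta_N$. Finally, use $\|S^{-1}\|_{\rm rc}\le L$. ∎

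On the event of Lemma S3, $\mathcal R(A,\varphi)\le C\delta_N$. Suppose that $\|A'\|_{\rm rc}\le3L$ and $\mathcal R(A',\varphi')\le\mathcal R(A,\varphi)$. Replacing $\hat T_k$ by $T_k$ and dividing by $\varphi_k$ shows that

$$\delta\le C\delta_N\quad\text{in (9), for }\Delta=A'\text{ and }\rho_k=\varphi_k'/\varphi_k .\tag{15}$$

By (2), the same bound holds for $\Delta=A'-A$ and $\rho_k=\varphi_k'/\varphi_k-1$.

**Proof of Theorem 2.** *Part 1.* The true parameters are feasible, so (15) applies to $(\hat A,\hat\varphi)$, with $\|\rho\|_{\max}\le L^2$. Proposition S1 gives $\|\hat A-RA\|\le C_{p,L}\delta_N^{1/2}$.

For every diagonal $R$ and $j\ne k$, we have $(RA)_{kj}+B_{jk}(RA)_{kk}=0$. Since $|B_{jk}|\le L^2$,

$$|\hat B_{jk}-B_{jk}|=\frac{|\hat A_{kj}+B_{jk}\hat A_{kk}|}{\hat A_{kk}}\le L(1+L^2)\|\hat A-RA\|_{\max}.\tag{16}$$

*Part 2.* For fixed $A$, the map $(\Delta,\rho)\mapsto(E_1,\dots,E_p)$ is linear. The distance from $(\Delta,\rho)$ to its kernel is therefore at most $C_A\delta$. By Theorem 1, each element of the kernel has $\Delta=RA$ for some diagonal $R$. Now apply (15) and (16).

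*Part 3.* With probability tending to one, $\hat t^{ab}=\hat S^{-1}\hat v^{ab}$, because the $\ell_1$ constraint is slack at the truth. For a connected network, the solutions of (5) form the line spanned by $(A,\varphi)$. Since $\operatorname{tr}A>0$, the population least-squares criterion is strictly convex on $\{\operatorname{tr}A'=p\}$. Its minimizer there is a positive multiple of $(A,\varphi)$.

Thus, near the population moments, $\tilde B$ is a smooth function of finitely many sample moments, and its value at the population moments is $B$. The central limit theorem and the delta method give the normal limit. The plug-in covariance estimate is consistent. ∎

**Proof of Theorem 3.** Work on the event of Lemma S3. We show by induction that $\hat A$ has no false edge and $\|\hat A-A\|_{\rm rc}\le h$. Both statements hold initially.

Suppose they hold at the start of a round. Then $(A,\varphi)$ is feasible, and the minimizer satisfies $\|A'-A\|_{\rm rc}\le2h$ and $\|A'\|_{\rm rc}\le3L$. Put

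$$\Delta=\frac{A'-A}{2h},\qquad\rho_k=\frac{\varphi'_k/\varphi_k-1}{2h}.$$

This $\Delta$ has zero diagonal, and (15) gives $\delta\le C\delta_N/(2h)\le C/C_0$. Choose $C_0$ so large that Proposition S2 applies with $\epsilon=1/(8d)$. Then $\|A'-A\|_{\max}\le h/(4d)$.

Thresholding therefore removes every false edge. It leaves an error of at most $h/(2d)$ on each true edge. Each row and column contains at most $d$ true edges, so the new estimate satisfies $\|\hat A-A\|_{\rm rc}\le h/2$. This completes the induction.

At termination, $\|\hat B-B\|_{\rm rc}\le LC_0\delta_N$. Also, $A^{-1}=\int_0^\infty e^{-tA}dt$ gives $\|(I-B)^{-1}\|=\|A^{-1}\Gamma\|\le L^3$. If $L^4C_0\delta_N\le1/2$, the resolvent identity yields

$$\|(I-\hat B)^{-1}-(I-B)^{-1}\|\le2L^7C_0\delta_N .\qquad∎$$

### S6 Proof of the lower bounds

**Proof of Theorem 4.** Let $m_i$ be uniform on $[1,2]^p$, and put $a_i=(I-B^\top)m_i$. Take $c_i^0=0$, $\Omega_i=0$ and $\varphi_k=2\gamma_k$. Given $m_i$, let the cells be Gaussian, so that their covariance is $\sum_km_{ik}T_k$.

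Consider the network with the single edge $1\to j$ of weight $b\in[0,1]$. Let $\gamma_1=g\in\{1,2\}$, and let all other rates equal one. These models belong to $\mathcal P(p,L_0)$ for an absolute constant $L_0$. Solving (2) gives $T_k=e_ke_k^\top$ for $k\ne1$. The matrix $T_1$ is supported on the coordinates $\{1,j\}$, where it equals

$$\begin{pmatrix}1&b/(1+g)\\ b/(1+g)&b^2/(1+g)\end{pmatrix}.$$

The conditional covariances have eigenvalues bounded above and below by absolute constants. Revealing the $m_i$ can only increase Kullback–Leibler divergence. The divergence between the data distributions of two such models is therefore at most $CnN\|T_1-T_1'\|_F^2$, with $C$ absolute.

*Part 1.* Take $j=2$, and compare $(g,b)=(1,2h)$ with $(g,b)=(2,3h)$. The two blocks are

$$\begin{pmatrix}1&h\\h&2h^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&h\\h&3h^2\end{pmatrix}.$$

The edge weights differ by $h$, while the divergence is at most $CnNh^4$. Choose $h$ to be a small multiple of $(nN)^{-1/4}$ and apply Le Cam's two-point bound.

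*Part 2.* Take $g=1$. Compare the empty network with the $p-1$ networks that have one edge $1\to j$ of weight $h$. Any two of these are at distance $h$ in the max norm. Each has divergence at most $CnNh^2$ from the empty network. Choose $h$ to be a small multiple of $\sqrt{\log p/(nN)}$, so that these divergences are at most $\log(p-1)/10$. Fano's method (Tsybakov, 2009, Theorem 2.5) then gives an error of at least $h/2$ with probability bounded below by an absolute constant. ∎
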